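# A Four-Fifths Law for Covert Communication on a Carrier with Drifting Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice sends a message to Bob by reflecting the carrier of a radio frequency (RF) source, while the adversary Willie tests whether she is active. If Willie can subtract the carrier, the square root law applies. We determine what happens when the carrier phase is unknown and follows a random walk with a fixed regular step distribution, such as Wiener phase noise. Each receiver has one antenna, all channel coefficients are nonzero and known, and the KL divergence at Willie is at most $\epsilon$. If the ratio of the reflected path to the direct path differs between the two receivers, the optimal throughput over $n$ channel uses with vanishing error probability is
$$(0.638\ldots+o(1))\,(\Gamma/J)^{2/5}\epsilon^{1/5}n^{4/5}\ \text{nats},$$
where $\Gamma$ and $J$ are Fisher information rates of Bob and Willie. This throughput needs no secret key, and no key can improve it. If the two ratios are equal, the optimal throughput with a key is $\Theta(\sqrt n)$.

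## I. Introduction

Encryption protects the content of a message, but in adversarial settings the existence of the message may be the sensitive fact. In covert communication, Alice must reach Bob reliably while Willie remains unable to tell whether she is transmitting. Bash, Goeckel and Towsley [1] proved the *square root law* (SRL): order $\sqrt n$ bits, and no more, can be sent in $n$ uses of an additive white Gaussian noise (AWGN) channel. Exact constants for memoryless channels were found in [2], [3], and [3] also characterized the required secret key.

Several resources are known to overcome the SRL, including a jammer [4] and a secret transmission time [5]. For backscatter devices and intelligent reflecting surfaces (IRS), earlier schemes use a source that emits a noise-like waveform [6], [7], or several reflecting elements that cancel the signal at Willie [8]. On the other hand, the SRL survives Gaussian noise with memory when both receivers have the same noise law [9]. It also survives imperfect cancellation of an overt signal when the residual is Gaussian with known variance [10].

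Qiao, Cao, Zhang, Xu and Liu [11] proposed *phase* as a further resource. In their system, Alice modulates the signal of an RF source with an IRS. They found that using two or more pairs of phase angles halves the leading term of the KL divergence of BPSK, and they asked how phase can be used optimally. They assume, however, that Willie recovers the source waveform and subtracts it. This leaves an AWGN channel, on which no use of phase can gain more than a constant factor [2].

We study the same system without that assumption. The source emits a pure tone and does not cooperate, but its phase drifts, as the phase of a free-running oscillator does. Neither receiver is given this phase. Frequency offsets and phase drift have served as covert channels in practical designs [12], [13], but we know of no scaling law for them. We show that the optimal throughput is generically of order $n^{4/5}$, and we find the exact constant.

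The following heuristic explains the exponent. Alice chooses reflections that leave the amplitude at Willie unchanged, so that he sees only a phase modulation. The two paths combine differently at Bob, who sees an amplitude modulation in white noise. On the $j$-th Fourier mode of Willie's phase, the drift contributes noise power of order $(n/j)^2$. Unit power on each of the first $k$ modes therefore delivers order $k$ nats and costs divergence of order $\sum_{j\le k}(j/n)^4\asymp k^5/n^4$. Hence $k\asymp n^{4/5}$.

Section II describes the model, and Section III states the results. Sections IV and V prove achievability and the converse. Section VI evaluates the constant, and Section VII concludes.

## II. Prerequisites

### A. System Model

Alice chooses complex reflection coefficients with $|c_t|\le1$. She is silent when $c_t\equiv0$. Bob and Willie observe
$$Y_t=(a_B+g_Bc_t)e^{i\Theta^B_t}+Z^B_t,\qquad W_t=(a_W+g_Wc_t)e^{i\Theta^W_t}+Z^W_t,\qquad 1\le t\le n.$$
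Each noise sequence is i.i.d. $\mathcal{CN}(0,1)$. The direct gains $a_B,a_W$ and the reflected gains $g_B,g_W$ are nonzero and known to everyone. Up to normalization, they are $h_{RB},h_{RW}$ and $h_{RA}h_{AB},h_{RA}h_{AW}$ in the notation of [11].

At each receiver, $\Theta_0$ is uniform and $\Theta_t=\Theta_{t-1}+\Delta_t \pmod{2\pi}$. The steps $\Delta_t$ are i.i.d. with a fixed, smooth, strictly positive density $p_B$ or $p_W$ on the circle. We assume that $p_W$ is even and that $\lambda=\mathbb E\cos\Delta^W_t\ne0$. Wiener phase noise, whose steps are wrapped Gaussian, satisfies these conditions.

The phases, the additive noise and the input are mutually independent. The joint law of $\Theta^B$ and $\Theta^W$ is irrelevant, so the drift may come from the source or from the receivers' oscillators.

We may assume $a_W=a>0$. Put
$$x_t=1+\frac{g_W}{a}c_t,\qquad \beta=\frac{g_Ba}{g_W},\qquad \alpha=a_B-\beta .$$
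Then
$$Y_t=(\alpha+\beta x_t)e^{i\Theta^B_t}+Z^B_t,\qquad W_t=ax_te^{i\Theta^W_t}+Z^W_t .$$
The input lies in the disk $\mathcal X=\{x:|x-1|\le|g_W|/a\}$, and silence is $x_t\equiv1$. The available pure rotations form the nondegenerate closed arc $\mathcal A=\{\phi:e^{i\phi}\in\mathcal X\}$. Note that $\alpha=0$ exactly when $g_B/a_B=g_W/a_W$.

### B. Hypothesis Test and Problem Formulation

A code maps a uniform message in $\{1,\dots,M\}$ and an independent, finite-valued secret key to a word in $\mathcal X^n$. Bob decodes from $Y^n$ and the key. Willie knows the code but not the key. He tests $Q_0$, the law of $W^n$ under silence, against $\widehat Q$, its law under the code.

**Definition 1.** A sequence of codes is *$\epsilon$-covert* if its average error probability tends to zero and $\mathcal D(\widehat Q\|Q_0)\le\epsilon$ for all large $n$.

Logarithms are natural. Constants $C$ may depend on fixed parameters, but not on $n$ or the code. The notation $\tilde O$ hides powers of $\log n$.

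### C. Fisher Information Rates

A *window* consists of $\ell$ consecutive outputs of one receiver, say at times $t+1,\dots,t+\ell$. Its *bridge* consists of the window multiplied by $e^{-i\Theta_t}$, together with $\Theta_{t+\ell}-\Theta_t \pmod{2\pi}$. We use two parametric families.

- **Willie.** The input is $1$ and the step density is $p_W(\cdot-\omega)$. The window then has the same law as under the frequency offset $x_t=e^{i\omega t}$. Let $J_\ell$ and $J^+_\ell$ be the Fisher informations about $\omega$, at $\omega=0$, of the window and of the bridge.
- **Bob.** The input is the constant $e^{i\phi}$. Let $\Gamma_\ell(\phi)$ and $\Gamma_\ell^+(\phi)$ be the Fisher informations about $\phi$ of the window and of the bridge.

The *score* is the derivative of the log-density with respect to the parameter. Three elementary facts will be used for fixed $\ell$.

**(F1)** By circular symmetry of the noise, bridges of disjoint windows are independent given the input. The law of each depends only on the inputs in its window. Consecutive bridges and the independent phase $\Theta_0$ determine the outputs. Any rotation-invariant function of a window is a function of its bridge. Window scores are rotation invariant, because $\Theta_0$ is uniform.

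**(F2)** The densities of windows and bridges are mixtures of Gaussian densities over a compact set of phases. On bounded sets of inputs, their logarithmic derivatives are bounded by polynomials in the outputs. Hence moments of scores, Fisher informations and divergences are smooth functions of the inputs.

**(F3)** Willie's window score $u$ is a conditional expectation of $-\sum_t(p_W'/p_W)(\Delta_t)$, so it is bounded. Since $p_W$ is even, complex conjugation exchanges the parameters $\omega$ and $-\omega$. In particular, $u$ changes sign when the window is conjugated.

**Lemma 1.** *The limits $J=\lim J_\ell/\ell$ and $\Gamma(\phi)=\lim\Gamma_\ell(\phi)/\ell$ exist. With $C$ independent of $\ell$ and $\phi$,*
$$J_\ell\le\ell J\le J^+_\ell\le J_\ell+C,\qquad \Gamma_\ell(\phi)\le\ell\,\Gamma(\phi)\le\Gamma^+_\ell(\phi)\le\Gamma_\ell(\phi)+C .$$
*Moreover, $J_\ell>0$ for $\ell\ge2$, and $\Gamma_\ell^+(\phi)\ge2|\beta|^2$. The function $\Gamma(\phi)$ is continuous, and $\Gamma:=\max_{\phi\in\mathcal A}\Gamma(\phi)$ is positive if $\alpha\ne0$.*

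The proof is in Appendix A.

## III. Main Result

Let $B_0=\mathrm B(3/4,1/2)=2.396\ldots$, where $\mathrm B$ is the beta function. For $R>0$ define
$$L(R)=\Big(\frac{B_0}{2\pi}\Big)^{4/5}(5\epsilon R^2)^{1/5}=0.638\ldots\times R^{2/5}\epsilon^{1/5}.$$

**Theorem 1.** *In the model of Section II-A, suppose that $g_B/a_B\neq g_W/a_W$. Let $\epsilon>0$.*

*(a) There is an $\epsilon$-covert sequence of deterministic codes, with no key, such that*
$$\log M=\big(L(\Gamma/J)+o(1)\big)\,n^{4/5}.$$

*(b) Every $\epsilon$-covert sequence, whatever its key size, satisfies*
$$\log M\le\big(L(\Gamma/J)+o(1)\big)\,n^{4/5}.$$

**Theorem 2.** *In the same model, suppose that $g_B/a_B=g_W/a_W$. Let $\epsilon>0$. Every $\epsilon$-covert sequence has $\log M=O(\sqrt n)$, and some $\epsilon$-covert sequence with a key has $\log M=\Omega(\sqrt n)$.*

Thus phase uncertainty changes the exponent of the throughput for all channel coefficients outside a set of measure zero.

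**Remark 1.** Bob needs no advantage in signal-to-noise ratio or oscillator quality. If Willie's phase noise is Wiener with step variance $\sigma^2$, then $J\le1/\sigma^2$ (Section VI). The constant is therefore at least $L(\sigma^2\Gamma)$, however small Willie's additive noise is. The scheme does rely on exact knowledge of $g_W/a_W$, on continuous control of $c_t$, and on Willie having one antenna.

**Remark 2 (Technical challenges and solutions).** Both channels are nonlinear and have hidden memory. At finite signal-to-noise ratio Willie cannot unwrap the phase, so the Gaussian heuristic of Section I is not a valid model of his channel. The converse must also cover codewords that change amplitude or jump in phase. We bracket each channel between independent windows and independent bridges. A first test confines the input to nearly pure, slow rotations, and a second test bounds their spectrum.

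Several ingredients are borrowed. Weighted quadratic tests and the two-copy $\chi^2$ calculation are standard in minimax testing [14]. Bounding information by causal prediction error follows the idea of Duncan's theorem [15]. The forgetting argument in Appendix A is standard for hidden Markov models [16]. We use a Gaussian decoding metric on a non-Gaussian channel in the spirit of [17], and we remove the key by resolvability as in [3].

## IV. Proof of Achievability

### A. Power Allocation

Fix $\ell\ge2$ and $\kappa>0$, and put
$$N=\lceil n^{1/5}\log^2n\rceil,\qquad m=\lfloor n/(\ell N)\rfloor,\qquad f=\kappa\ell n^{-1/5}.$$
Divide time into $m$ *blocks*, each made of $N$ *slots* of $\ell$ symbols. Fewer than $\ell N$ symbols remain. For $1\le j\le N-1$, let
$$\mu_j=4\sin^2\frac{\pi j}{2N},\qquad v_j(b)=\sqrt{\tfrac2N}\cos\frac{\pi j(b-\frac12)}N,\qquad w_j(b)=\sqrt{\tfrac2N}\sin\frac{\pi jb}N .$$
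Together with the constant unit vector $v_0$, the $v_j$ form an orthonormal basis of $\mathbb R^N$. The $w_j$ form an orthonormal basis of $\mathbb R^{N-1}$, and $w_j(0)=w_j(N)=0$. Also
$$w_j(b)-w_j(b-1)=\sqrt{\mu_j}\,v_j(b),\qquad v_j(b+1)-v_j(b)=-\sqrt{\mu_j}\,w_j(b).\tag{1}$$

Define $s_j>0$ by $s_j(1+s_j)=f^4/\mu_j^2$, and set $k_j=\mu_js_j$. Then
$$k_j^2=\frac{f^4s_j}{1+s_j},\qquad \mu_jk_j=\frac{f^4}{1+s_j}.\tag{2}$$

**Lemma 2.** *For $R>0$, let $\kappa_R=(10\pi\epsilon R^2/B_0)^{1/5}$. As $n\to\infty$,*
$$\frac m2\sum_j\log(1+s_j)\sim\frac{\kappa}{\kappa_R}L(R)\,n^{4/5},\qquad m\sum_jk_j^2\to4\epsilon\ell^4R^2\Big(\frac\kappa{\kappa_R}\Big)^5,\tag{3}$$
$$\sum_j\sqrt{s_j}=\tilde O(1),\qquad\sum_j\sqrt{k_j}=\tilde O(n^{-1/5}).\tag{4}$$

The proof is in Appendix B.

### B. Codebook Construction

Fix an interior point $\phi_*$ of $\mathcal A$ with $G=\Gamma_\ell(\phi_*)>0$. Put $R=G/J_\ell^+$ and take $\kappa<\kappa_R$.

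We draw all blocks of all $M$ codewords independently. For one block, let $\gamma_1,\dots,\gamma_{N-1}$ be independent standard Gaussians conditioned on $|\gamma_j|\le\log n$. Set
$$\xi_b=\sum_j\sqrt{s_j}\,\gamma_jw_j(b),\qquad 0\le b\le N.$$
Alice sends $x_t=e^{i\phi_t}$. The phase equals $\phi_*+\xi_b/\sqrt G$ at time $b\ell$ of the block and is linearly interpolated in between. It equals $\phi_*$ on the remaining symbols.

By (1), the phase increment per symbol in slot $b$ is
$$\omega_b=\frac1{\ell\sqrt G}\sum_j\sqrt{k_j}\,\gamma_jv_j(b).\tag{5}$$
By (4), every codeword satisfies
$$\max_b|\xi_b|=\tilde O(n^{-1/10}),\qquad\max_b|\omega_b|=\tilde O(n^{-3/10}).\tag{6}$$
In particular, $x_t\in\mathcal X$ for large $n$.

### C. Covertness

Willie's output is $ae^{i\Psi_t}+Z_t^W$, where $\Psi_t=\Theta^W_t+\phi_t$. The initial phase $\Psi_0$ is uniform, and the steps in slot $b$ have density $p_W(\cdot-\omega_b)$. Give Willie the bridges $V_b$ of all slots, formed with $\Psi$. This can only increase the divergence. The initial phase and the bridge of the remaining symbols have the same law under both hypotheses and contribute nothing.

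Let $\Lambda_\omega(V)$ be the likelihood ratio of one bridge. Writing $\mathbb E_0$ for expectation under silence,
$$\Lambda_\omega(V)=\mathbb E_0\Big[\prod_{t=1}^{\ell}\frac{p_W(\Delta_t-\omega)}{p_W(\Delta_t)}\,\Big|\,V\Big],\qquad\text{so}\qquad|\log\Lambda_\omega|\le C|\omega|.\tag{7}$$
For one block, let $\bar\Lambda$ be the average of $\prod_b\Lambda_{\omega_b}(V_b)$ over the $\gamma_j$. By (6) and (7), $\bar\Lambda=1+\tilde O(n^{-1/10})$ uniformly. Therefore
$$\mathbb E_0[\bar\Lambda\log\bar\Lambda]=\big(\tfrac12+o(1)\big)\big(\mathbb E_0\bar\Lambda^2-1\big).\tag{8}$$

The function $H(\omega,\omega')=\log\mathbb E_0[\Lambda_\omega\Lambda_{\omega'}]$ is smooth and vanishes on both axes. Its mixed derivative at the origin is $J_\ell^+$, and $H(-\omega,-\omega')=H(\omega,\omega')$ by conjugation symmetry. Hence
$$H(\omega,\omega')=J_\ell^+\omega\omega'+O(\omega^4+\omega'^4).$$

Let $\boldsymbol\omega,\boldsymbol\omega'$ be independent copies of the vector (5). Their inner product has mean zero and is $\tilde O(n^{-2/5})$. Its second moment is at most $\sum_jk_j^2/(\ell^4G^2)$. Also $\sum_b\omega_b^4=\tilde O(n^{-1})$. Thus
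$$\mathbb E_0\bar\Lambda^2=\mathbb E\exp\sum_bH(\omega_b,\omega_b')\le1+\frac{\sum_jk_j^2}{2\ell^4R^2}+\tilde O(n^{-1}).\tag{9}$$

Now consider all the bridges together. Let $\Pi_0$ be their law under silence and $\Pi_x$ their law under the codeword $x$. Let $\bar\Pi$ be the ensemble average of $\Pi_x$, and let $\widehat\Pi$ be its average over the codebook. Blocks are independent, so (3), (8) and (9) give
$$\mathcal D(\bar\Pi\|\Pi_0)\le\epsilon(\kappa/\kappa_R)^5+o(1).$$

By (6) and (7), $d\Pi_x/d\bar\Pi\le\exp\tilde O(n^{7/10})$. Since the codewords are independent,
$$\mathbb E\,\mathcal D(\widehat\Pi\|\bar\Pi)\le\mathbb E\,\chi^2(\widehat\Pi\|\bar\Pi)\le M^{-1}\exp\tilde O(n^{7/10}).$$
Consequently, when $\log M$ is of order $n^{4/5}$,
$$\mathbb E\,\mathcal D(\widehat Q\|Q_0)\le\mathcal D(\bar\Pi\|\Pi_0)+\mathbb E\,\mathcal D(\widehat\Pi\|\bar\Pi)\le\epsilon(\kappa/\kappa_R)^5+o(1).\tag{10}$$

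### D. Reliability

For slots $b=1,\dots,N-1$ of each block, Bob computes the window score at $\phi_*$ and divides it by $\sqrt G$. Call the result $y_b$. Given the codeword, these variables are independent by (F1). By (F2) and (6), they have bounded fourth moments, and
$$\mathbb E[y_b|x]=\xi_b+O(\xi_b^2+|\omega_b|)=\xi_b+\tilde O(n^{-1/5}),\qquad\operatorname{Var}(y_b|x)=1+\tilde O(n^{-1/10}).$$
It follows that $\zeta_j=\langle w_j,y-\xi\rangle$ has conditional mean $\tilde O(n^{-1/10})$, conditional variance $1+\tilde O(n^{-1/10})$, and a bounded fourth moment.

Let $\mathcal N(\cdot\,;\xi,\Sigma)$ denote a Gaussian density. Bob uses the block metric
$$\iota(\xi,y)=\log\frac{\mathcal N(y;\xi,I)}{\mathcal N\big(y;0,I+\sum_js_jw_jw_j^{\mathsf T}\big)}.$$
For the transmitted block,
$$2\iota=\sum_j\Big[\log(1+s_j)+\frac{s_j(\gamma_j^2-\zeta_j^2)+2\sqrt{s_j}\gamma_j\zeta_j}{1+s_j}\Big].$$
By (4), $\iota$ has mean $\frac12\sum_j\log(1+s_j)+o(1)$ and variance $\tilde O(1)$. Put $I_n=\frac m2\sum_j\log(1+s_j)$ and fix $\eta\in(0,1/2)$. By Chebyshev's inequality, the sum of the $m$ block metrics exceeds $(1-\eta)I_n$ with probability tending to one.

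For a codeword drawn independently of the outputs, the exponential of the total metric has mean at most $2$ for large $n$. Indeed, this mean is exactly $1$ for untruncated Gaussians. Truncating at most $n$ coefficients at $\log n$ multiplies their joint density by at most $1+o(1)$.

Bob outputs the unique codeword whose total metric exceeds $(1-\eta)I_n$. With $M=\lfloor e^{(1-2\eta)I_n}\rfloor$, Markov's inequality and the union bound show that the expected error probability tends to zero.

By (10) and Markov's inequality, the codebook satisfies $\mathcal D(\widehat Q\|Q_0)\le\epsilon$ with probability bounded away from zero. Hence some deterministic codebook is both covert and reliable.

Finally, let $\eta\to0$, $\kappa\to\kappa_R$ and $\ell\to\infty$, and let $\phi_*$ approach a maximizer of $\Gamma(\phi)$. Lemma 1, (3) and a diagonal argument give Theorem 1(a). ∎

## V. Proof of Converse

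Fix an $\epsilon$-covert sequence and an integer $\ell\ge2$. Put
$$G^+=\max_{\phi\in\mathcal A}\Gamma^+_\ell(\phi),\qquad R=G^+/J_\ell,\qquad\kappa=\kappa_R,$$
and use the notation of Section IV-A. The input is now the random codeword $X^n$. We use covertness only through the Donsker–Varadhan inequality
$$\mathbb E_{\widehat Q}T\le\epsilon+\log\mathbb E_0e^T.\tag{11}$$

### A. The Input Is Nearly a Slow Rotation

Define the *energy* of an input string by
$$e(x)=\sum_t(|x_t|-1)^2+\sum_t|x_{t+1}-x_t|^2,$$
where both sums stay within the string.

**Lemma 3.** $\mathbb E\,e(X^n)\le C\sqrt n$.

*Proof.* Consider the rotation-invariant statistics
$$h_t=2e^{-|W_t|^2}-e^{-a^2/2}\Big(1-\frac{|W_t|^2-1-a^2}2\Big),$$
$$h_t'=\frac{|W_t|^2+|W_{t+1}|^2-2}{a^2}-\frac{2\operatorname{Re}(W_{t+1}W_t^*)}{a^2\lambda}.$$
With $z=a^2|x_t|^2$, strict convexity on a bounded interval gives
$$\mathbb E[h_t|x]=e^{-z/2}-e^{-a^2/2}\Big(1-\frac{z-a^2}2\Big)\ge C^{-1}(|x_t|-1)^2 .$$
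Also $\mathbb E[h_t'|x]=|x_{t+1}-x_t|^2$.

Under silence, both statistics have mean zero and a moment generating function that is finite near zero. By (F1), each of the sums $\sum_th_t$, $\sum_{t\text{ odd}}h'_t$ and $\sum_{t\text{ even}}h'_t$ then has i.i.d. terms. If $T$ is one of these sums divided by $\sqrt n$, then $\log\mathbb E_0e^T\le C$. Applying (11) three times proves the lemma. ∎

Write $E$ for the energy of a block and $e_b$ for the energy of its $b$-th slot. Call the block *good* if $E\le n^{-0.22}$, and *bad* otherwise. By Lemma 3, the expected number of bad blocks is $O(n^{0.72})$.

In a good block, $|x_t|=1+o(1)$ and $|x_t-x_1|\le\sqrt{\ell NE}=\tilde O(n^{-0.01})$. We can therefore write $x_t=|x_t|e^{i\phi_t}$, with $\phi_1\in[0,2\pi)$ and all $\phi_t$ within $\tilde O(n^{-0.01})$ of one another. Moreover, $|\phi_{t+1}-\phi_t|\le C|x_{t+1}-x_t|$.

### B. The Spectrum of the Rotation

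For an input string $x$ of length $\ell$, let $\bar u(x)$ be the mean of Willie's score $u$. This function is smooth and rotation invariant. By (F3), it vanishes on real strings. Every string is within distance $C\sqrt{e(x)}$ of a constant string of unit modulus, so
$$\bar u(x)^2\le Ce(x).\tag{12}$$
For a window inside a good block, Taylor's theorem in polar coordinates gives
$$\bar u(x)=\sum_{r=1}^{\ell-1}d_r(\phi_{r+1}-\phi_r)+O(e(x)),\qquad\sum_rd_r=J_\ell,\tag{13}$$
for constants $d_r$. There is no linear term in the amplitudes, because $\bar u$ vanishes on real strings. The value of $\sum_r d_r$ follows by taking $x_t=e^{i\omega t}$ and differentiating at zero.

In a good block, define the slot phases and their differences by
$$\psi_b=\frac1{J_\ell}\sum_rd_r\,\phi_{(b-1)\ell+r},\qquad(\partial\psi)_b=\psi_{b+1}-\psi_b .$$
The weights $d_r/J_\ell$ sum to one. Hence the input $x^{(b)}$ of slot $b$ satisfies
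$$\|x^{(b)}-e^{i\psi_b}\mathbf 1\|^2\le Ce_b.\tag{14}$$

Let $K=\sum_jk_jw_jw_j^{\mathsf T}$. This matrix is positive semidefinite, and by (4) its entries are $\tilde O(n^{-3/5})$.

**Lemma 4.**
$$G^+\,\mathbb E\sum_{\text{good blocks}}(\partial\psi)^{\mathsf T}K\,\partial\psi\le(1+o(1))\,m\sum_jk_j^2 .$$

*Proof.* Fix an offset $o\in\{0,\dots,\ell-1\}$. In each block, for $1\le b\le N-1$, let $U_{b,o}$ be the score $u$ of the window that starts at time $(b-1)\ell+o+1$. Let $\bar u_o\in\mathbb R^{N-1}$ be the vector of their means given the input. Define
$$T_o=\frac1{2\ell^2G^+}\sum_{\text{blocks}}\ \sum_{b\ne b'}K_{bb'}U_{b,o}U_{b',o}.$$

These windows are disjoint. Under silence, their scores are therefore independent and bounded, with mean zero and variance $J_\ell$. Each block contributes a centered term bounded by $N^2\tilde O(n^{-3/5})=o(1)$. By (3),
$$\log\mathbb E_0e^{T_o}\le(1+o(1))\frac{J_\ell^2\,m\sum_jk_j^2}{4\ell^4(G^+)^2}=\epsilon+o(1).$$

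The scores are also independent given any input. The conditional mean of the inner sum is thus $\bar u_o^{\mathsf T}K\bar u_o$ minus its diagonal terms. By (12) and Lemma 3, the diagonal terms have total expectation $\tilde O(n^{-3/5}\sqrt n)=o(1)$. So (11) gives
$$\mathbb E\sum_{\text{blocks}}\bar u_o^{\mathsf T}K\bar u_o\le4\epsilon\ell^2G^++o(1).$$
By convexity, the same bound holds with $\bar u_o$ replaced by $\ell^{-1}\sum_o\bar u_o$. By positivity, we may discard the bad blocks.

In a good block, the sum of (13) over the offsets telescopes:
$$\sum_o\bar u_o=J_\ell(\partial\psi+\rho),\qquad\|\rho\|_1\le CE.$$
Since $E\le1$, we have $\rho^{\mathsf T}K\rho\le\tilde O(n^{-3/5})E$. The total expectation of these terms is again $o(1)$. The triangle inequality for the seminorm $z\mapsto(\mathbb E\sum_{\text{good}}z^{\mathsf T}Kz)^{1/2}$ now yields
$$G^+\,\mathbb E\sum_{\text{good}}(\partial\psi)^{\mathsf T}K\,\partial\psi\le4\epsilon\ell^4R^2+o(1).$$
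By (3), this is the claim. ∎

### C. Bob's Information

By Fano's inequality, $(1-o(1))\log M\le I(X^n;Y^n)+\log2$, whatever the key. Give Bob the bridges of all slots. By (F1), his information is then at most the sum of the informations of the blocks, plus $O(N)$ for the remaining symbols.

Consider one block with input $X$ and bridges $V$, and let $P_x$ be the law of $V$ given $X=x$. For any finite-valued label $\Omega=\Omega(X)$ and any reference laws $\tilde P_\Omega$,
$$I(X;V)\le\mathbb H(\Omega)+\mathbb E\,\mathcal D(P_X\|\tilde P_\Omega),\tag{15}$$
where $\mathbb H$ denotes entropy. Our label states whether the block is good and contains the data specified below.

*Bad blocks.* Cut the block into pieces of length at most $\lceil n^{0.14}\rceil$. Form $x'$ by replacing each piece with repetitions of its first symbol, rounded to a grid of mesh $1/n$. The label contains $x'$, which takes $\tilde O(n^{0.06})$ nats. The reference law is $P_{x'}$. Revealing all phases shows that
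$$\mathcal D(P_x\|P_{x'})\le|\beta|^2\|x-x'\|^2\le C(n^{0.28}E+N/n^2).$$
By Lemma 3, the labels and the divergences of all bad blocks contribute $\tilde O(n^{0.78})$ in total.

*Good blocks.* The label contains $\hat\phi$, the average of the $\psi_b$ rounded to a multiple of $1/n$. These labels and the good/bad indicators cost $O(m\log n)=o(n^{4/5})$ nats in total.

By compactness, $\hat\phi$ is uniformly within $o(1)$ of $\mathcal A$. Hence $G=\Gamma^+_\ell(\hat\phi)$ satisfies $2|\beta|^2\le G\le G^++o(1)$. Define
$$\xi_b=\sqrt G(\psi_b-\hat\phi),\qquad S=\sum_{j\ge1}s_jv_jv_j^{\mathsf T},\qquad q=\xi^{\mathsf T}(I+S)^{-1}\xi .$$
Then $|\xi_b|\le\nu$ for a deterministic $\nu=\tilde O(n^{-0.01})$. The rounding gives $\langle\xi,v_0\rangle=o(1)$, so (1) and (2) imply
$$q=Gf^{-4}(\partial\psi)^{\mathsf T}K\,\partial\psi+o(1).\tag{16}$$

**Lemma 5.** *Fix $\eta>0$, and put $\Sigma_n=\sum_j\big[\log(1+s_j)-\frac{s_j}{1+s_j}\big]$. There are laws $\tilde P_{\hat\phi}$ such that, for large $n$, every good block satisfies*
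$$\mathcal D(P_x\|\tilde P_{\hat\phi})\le\tfrac12(1+\eta)^2(q+\Sigma_n)+C_\eta E .$$

*Proof.* **Step 1: a linear predictor.** The Cholesky factorization gives a strictly lower triangular $F$ and a diagonal $D$ with
$$(I+S)^{-1}=(I-F)^{\mathsf T}D^{-1}(I-F).$$
The entry $D_b$ is a one-step prediction variance for the covariance $I+S$. Hence $1\le D_b\le1+S_{bb}=1+o(1)$ by (4). It follows that
$$\|(I-F)\xi\|^2\le(1+o(1))q,\qquad\|F\|_{\rm op}\le3.\tag{17}$$
Taking traces in the factorization gives
$$\|D^{-1/2}F\|_{\rm HS}^2=\sum_b\Big(1-\frac1{D_b}\Big)-\sum_j\frac{s_j}{1+s_j}.$$
Since $1-1/D_b\le\log D_b$ and $\prod_bD_b=\prod_j(1+s_j)$, we obtain
$$\|F\|_{\rm HS}^2\le(1+o(1))\Sigma_n.\tag{18}$$

**Step 2: its error on Bob's channel.** Let $y_b$ be the score of the bridge $V_b$ at $\hat\phi$, divided by $\sqrt G$. Given $x$, the $y_b$ are independent with variance $1+o(1)$. By (F2) and (14), their means satisfy
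$$|\bar y_b-\xi_b|\le C(\xi_b^2+\sqrt{e_b}).$$
By (4), $\|\xi\|^2\le(1+\max_js_j)q=\tilde O(1)\,q$. Therefore
$$\|\bar y-\xi\|^2\le C(\nu^2\|\xi\|^2+E)\le o(1)\,q+CE .$$
Combining this with (17) and (18),
$$\begin{aligned}\mathbb E\|\xi-Fy\|^2&=\|(I-F)\xi-F(\bar y-\xi)\|^2+\mathbb E\|F(y-\bar y)\|^2\\&\le(1+\eta)(q+\Sigma_n)+C_\eta E .\end{aligned}\tag{19}$$

**Step 3: the reference law.** Let $\hat\xi_b$ be $(Fy)_b$ clipped to $[-\nu,\nu]$. It depends only on $\hat\phi$ and $V_1,\dots,V_{b-1}$. Clipping does not increase its distance to $\xi_b$.

Define $\tilde P_{\hat\phi}$ sequentially. Given the past, $V_b$ has the bridge law for the constant input $e^{i\phi'}$, where $\phi'=\hat\phi+\hat\xi_b/\sqrt G$.

Put $\delta=x^{(b)}-e^{i\phi'}\mathbf 1$, so that $\|\delta\|=o(1)$. By (F2), the divergence between the two bridge laws is $\frac12\delta^{\mathsf T}\mathcal I\delta+O(\|\delta\|^3)$. Here $\mathcal I$ is the Fisher matrix at $e^{i\phi'}\mathbf 1$ in the $2\ell$ real input coordinates. By (14),
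$$\delta=(\psi_b-\phi')\,ie^{i\phi'}\mathbf 1+O\big(\sqrt{e_b}+(\psi_b-\phi')^2\big).$$
The quadratic form $\mathcal I$ takes the value $\Gamma_\ell^+(\phi')=(1+o(1))G$ on $ie^{i\phi'}\mathbf 1$. The divergence of slot $b$ is therefore at most
$$\tfrac12(1+\eta)(\xi_b-\hat\xi_b)^2+C_\eta e_b .$$
The chain rule and (19) complete the proof. ∎

By (16), Lemma 4 and (2),
$$\mathbb E\sum_{\text{good}}q\le m\sum_j\frac{s_j}{1+s_j}+o(n^{4/5}).$$
This cancels the negative part of $m\Sigma_n$. Summing (15) over the blocks, and using Lemmas 3 and 5 together with $\Sigma_n\ge0$, we obtain
$$I(X^n;Y^n)\le(1+\eta)^2\,\frac m2\sum_j\log(1+s_j)+o(n^{4/5})=\big((1+\eta)^2L(R)+o(1)\big)n^{4/5}.$$
Let $\eta\to0$ and then $\ell\to\infty$. By Lemma 1, $R\to\Gamma/J$. This proves Theorem 1(b). ∎

## VI. Numerical Results

Lemma 1 expresses $J$ and $\Gamma$ through finite-dimensional integrals, up to an error $O(1/\ell)$. For Wiener phase noise at Willie with step variance $\sigma^2$, there are also closed-form bounds. With $A(\phi)=|\alpha+\beta e^{i\phi}|^2$,
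$$\sigma^2\le\frac1J\le\sinh\sigma^2+\frac{e^{\sigma^2}-1}{a^2}+\frac{e^{\sigma^2}}{2a^4},\qquad\max_{\phi\in\mathcal A}\frac{A'(\phi)^2}{1+2A(\phi)}\le\Gamma\le2|\beta|^2 .$$

The upper bounds on $J$ and $\Gamma$ follow from Lemma 1 with $\ell=1$. Indeed, $\Gamma_1^+=2|\beta|^2$, and $J_1^+\le1/\sigma^2$ because wrapping cannot increase Fisher information.

The lower bounds are Cramér–Rao inequalities. For Bob, $|Y_t|^2$ has mean $1+A$ and variance $1+2A$. For Willie, the statistic $\sum_t\operatorname{Im}(W_{t+1}W_t^*)$ has mean $a^2e^{-\sigma^2/2}\sin\omega$ per term. At $\omega=0$, its asymptotic variance per term is
$$\tfrac12a^4(1-e^{-2\sigma^2})+a^2(1-e^{-\sigma^2})+\tfrac12 .$$

As an example, take $a_B=a_W=10$, $g_W=1$, $g_B=i$ and $\sigma^2=0.01$. Then $199\le\Gamma\le200$ and $0.01\le1/J\le0.01016$, so
$$0.840\,\epsilon^{1/5}\le L(\Gamma/J)\le0.848\,\epsilon^{1/5}.$$
If both receivers knew the carrier, the leading term would be at most $\sqrt{2\epsilon n}$, by the AWGN result of [2] applied to $2n$ real channel uses. The table compares the two leading terms, in nats, for $\epsilon=0.01$. The entries are not finite-blocklength guarantees.

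| $n$ | Known carrier | Drifting carrier |
|---|---|---|
| $10^{8}$ | $1.4\times10^3$ | $8.4\times10^5$ |
| $10^{10}$ | $1.4\times10^4$ | $3.4\times10^7$ |

## VII. Conclusion and Future Work

For single-antenna receivers with known channels and a random-walk carrier phase, the optimal covert throughput of a reflecting transmitter is generically of order $n^{4/5}$. Its constant depends on the channels only through the ratio $\Gamma/J$, and it is attained without a key. The order falls back to $\sqrt n$ exactly when the reflected and direct paths have the same ratio at both receivers.

Three questions remain open here. The first is how accurately Alice must know Willie's channel to keep the gain. The second is the exponent for oscillators with correlated phase steps, such as those with flicker noise. The third is the exact constant under a total variation constraint.

## Appendix A: Proof of Lemma 1

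Write $I_\ell,I_\ell^+$ for either pair of Fisher informations, and consider a window of length $k\ell$. By (F1) and data processing, $I_{k\ell}\le kI_\ell^+$. The sum of the scores of its $k$ subwindows has variance $kI_\ell$, and its mean has derivative $kI_\ell$. The Cramér–Rao inequality therefore gives $I_{k\ell}\ge kI_\ell$. Since $I_r$ is nondecreasing in $r$,
$$I_\ell/\ell\le\liminf_rI_r/r\le\limsup_rI_r/r\le I^+_\ell/\ell .$$
The limits and the stated inequalities follow once we show that $I_\ell^+-I_\ell\le C$.

Let $O=(O_1,\dots,O_\ell)$ be the window. The score of the complete data $(O,\Theta_0,\dots,\Theta_\ell)$ is a sum $\sum_tS_t$. Each term $S_t$ depends only on $(\Theta_{t-1},\Theta_t,O_t)$ and satisfies $|S_t|\le C(1+|O_t|)$. The window and bridge scores are
$$U=\sum_t\mathbb E[S_t|O],\qquad U^+=\sum_t\mathbb E[S_t|O,\Theta_0,\Theta_\ell].$$
By orthogonality, $I_\ell^+-I_\ell=\mathbb E(U^+-U)^2$.

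Given $O$ and $\Theta_\ell$, the phases form a Markov chain. For $t<\ell$, its transition density is proportional to $p(\theta_t-\theta_{t-1})b_t(\theta_t)$ for some positive function $b_t$. This density is at least $(\min p/\max p)\,b_t/\!\int b_t$, whatever $\theta_{t-1}$ is. Each step therefore contracts total variation by a fixed factor $\varrho<1$.

Thus changing $\Theta_0$ changes the conditional law of $(\Theta_{t-1},\Theta_t)$ by at most $\varrho^{t-1}$. In the same way, changing $\Theta_\ell$ changes it by at most $\varrho^{\ell-t}$. Since $U$ is an average of $U^+$ over the endpoints,
$$|U^+-U|\le C\sum_t(\varrho^{t-1}+\varrho^{\ell-t})(1+|O_t|).$$
The right side is bounded in $L^2$, uniformly in $\ell$ and $\phi$. This proves the inequalities. It also shows that $\Gamma(\phi)$ is a uniform limit of continuous functions.

It remains to prove positivity.

- The mean $\mathbb E[W_2W_1^*]=a^2\lambda e^{i\omega}$ has a nonzero derivative, so $J_2>0$.
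- Bob's bridge determines $e^{-i\Theta_\ell}Y_\ell\sim\mathcal{CN}(\alpha+\beta e^{i\phi},1)$, so $\Gamma^+_\ell(\phi)\ge2|\beta|^2$.
- If $\alpha\ne0$, then $\mathbb E|Y_1|^2=1+|\alpha+\beta e^{i\phi}|^2$ has a nonzero derivative somewhere in $\mathcal A$. At that point, $\Gamma(\phi)\ge\Gamma_1(\phi)>0$. ∎

## Appendix B: Proof of Lemma 2

Let $s(z)>0$ solve $s(1+s)=z^{-4}$, so that $s_j=s(\sqrt{\mu_j}/f)$. Integrating over level sets gives
$$\int_0^\infty\log(1+s(z))\,dz=\int_0^\infty s^{-1/4}(1+s)^{-5/4}ds=B_0,$$
$$\int_0^\infty\frac{s(z)}{1+s(z)}\,dz=\int_0^\infty s^{-1/4}(1+s)^{-9/4}ds=\mathrm B(\tfrac34,\tfrac32)=\tfrac25B_0 .$$

Put $z_j=\pi j/(Nf)$. The mesh of this grid tends to zero. We have $2z_j/\pi\le\sqrt{\mu_j}/f\le z_j$, and $\sqrt{\mu_j}/(fz_j)\to1$ uniformly for bounded $z_j$. Both integrands are decreasing and integrable, so dominated convergence applies to their Riemann sums. Since $mNf\sim\kappa n^{4/5}$,
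$$m\sum_j\log(1+s_j)\sim\frac{\kappa B_0}\pi n^{4/5},\qquad m\sum_j\frac{s_j}{1+s_j}\sim\frac{2\kappa B_0}{5\pi}n^{4/5}.$$
Together with (2) and the identity $L(R)=\kappa_RB_0/(2\pi)$, this gives (3).

For (4), use $\sqrt{s_j}\le f^2/\mu_j$ and $\mu_j\ge4j^2/N^2$. These imply
$$\sqrt{s_j}\le\frac{f^2N^2}{4j^2},\qquad\sqrt{k_j}\le\frac{f^2N}{2j}.$$
Summing over $j$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Here $\alpha=0$, so $Y_t=\beta x_te^{i\Theta^B_t}+Z^B_t$.

*Converse.* Write $x_t=|x_t|e^{i\phi_t}$, and let $\omega_t\in(-\pi,\pi]$ represent $\phi_{t+1}-\phi_t$. Then
$$|\omega_t|\le\tfrac\pi2|e^{i\phi_{t+1}}-e^{i\phi_t}|\le\tfrac\pi2\Big(|x_{t+1}-x_t|+\big||x_t|-1\big|+\big||x_{t+1}|-1\big|\Big).$$
Compare Bob's output law under $x$ with his output law under silence, and reveal the total phases $\Theta^B_t+\phi_t$. By the chain rule, the divergence is at most
$$\sum_t\mathcal D\big(p_B(\cdot-\omega_t)\|p_B\big)+|\beta|^2\sum_t(|x_t|-1)^2\le Ce(x).$$
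Lemma 3 does not use $\alpha\neq0$. Hence $I(X^n;Y^n)\le C\sqrt n$, and Fano's inequality gives $\log M=O(\sqrt n)$.

*Achievability.* Let the key be an $M\times n$ table of independent uniform signs. Alice takes the row $(b_t)$ indexed by her message and sends $x_t=1+\delta b_t$, where $\delta=cn^{-1/4}$. Revealing Willie's phases and bounding the divergence by $\chi^2$ gives
$$\mathcal D(\widehat Q\|Q_0)\le n\big(\cosh(2a^2\delta^2)-1\big)\le\epsilon$$
for a small enough constant $c>0$.

Given the signs, the variables $T_t=|Y_t|^2-1-|\beta|^2(1+\delta^2)$ are independent. They have mean $2|\beta|^2\delta b_t$ and bounded fourth moments. With probability tending to one,
$$\sum_tb_tT_t\ge|\beta|^2\delta n\qquad\text{and}\qquad\sum_tT_t^2\le Cn .$$
On the second event, Hoeffding's inequality shows that any other row reaches the same correlation threshold with probability at most $e^{-c'\sqrt n}$, for some $c'>0$. Threshold decoding is therefore reliable with $M=\lfloor e^{c'\sqrt n/2}\rfloor$. ∎
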